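# Locality-Sensitive Filtering Scheme for $l_p$, $p\ge 2$, Based on Exponential Tilts

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hashing by $p$-stable projections solves the $c$-approximate near neighbor problem under the $l_p$ norm for $p\le 2$, and the optimal hashing exponents in that range are now known. We give a scheme for the remaining range. For fixed $p\ge2$ it uses almost linear space and has query time $O(dn^\rho)$, where $\rho=O\big(\frac1c\ln(1+\frac pc)\big)$. In particular, $\rho=O(p/c^2)$.

This exponent is optimal up to an absolute constant factor in two models of hashing-based search, one of which contains our scheme. As $p\to\infty$ we also find the leading constant, along the whole time-space trade-off. For example, the best approximation that these models allow with space $n^{1+\rho}$ and time $n^\rho$ is $(1+o(1))\ln p/\operatorname{artanh}\rho$.

## 1. INTRODUCTION

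Many retrieval tasks represent objects by vectors and ask for a stored vector close to a query. When the dimension $d$ is large, the known exact methods need either huge memory or nearly a full scan of the $n$ data points. One therefore accepts an answer that is too far by a factor $c>1$, and aims at space about $n^{1+\rho}$ and query time about $n^\rho$. The question is how small the exponent $\rho$ can be for a given norm and a given $c$.

The standard tool is locality-sensitive hashing (LSH) [16]. Datar, Immorlica, Indyk and Mirrokni [12] built LSH families from $p$-stable distributions. They proved that for every $p\in(0,2]$ the exponent under $l_p$ can be made arbitrarily close to $\max(1/c^p,1/c)$. This was improved to $1/c^p$ [3, 22], which is optimal for data-independent hashing [24], and then to $1/(2c^p-1)$ by adapting to the data [6]. The full hashing trade-off was found in [4]: space $n^{1+\rho_u+o(1)}$ and time $n^{\rho_q+o(1)}$ suffice when

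$$\sqrt{\rho_q}+\sqrt{\lambda\rho_u}\ \ge\ \sqrt{\epsilon},\qquad \epsilon=1-\lambda, \tag{1}$$

with $\lambda=(1-c^{-p})^2$.

All these results stop at $p=2$. Beyond it there are no stable distributions, and sketching lower bounds [8] rule out LSH families with dimension-free parameters. Data-dependent hashing gives $\rho=O(p/c)$ [5, 19]. Andoni and Shekel Nosatzki [7], in the work closest to ours, obtained approximation $O(\log p)$ for any fixed exponent. Other schemes have query time polynomial in $d\log n$, with larger approximation and polynomial space [9, 18]. For $l_\infty$, Indyk [15] obtained approximation $(4+o(1))\log_{1+\rho}\log d$ with space about $n^{1+\rho}$; see [2, 17] for lower bounds. As far as we know, the joint dependence of the exponent on $p$ and $c$ has remained open.

In this paper we determine it for hashing-based methods. Our scheme has the following properties.

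- For all $p\ge2$, its exponent is $\rho=O\big(\frac1c\ln(1+\frac pc)\big)$, with an absolute constant. So every $l_p$ has the quadratic decay in $c$ of Euclidean space, at the price of one factor of $p$. A reduction to $l_2$ that paid the average distortion $\Theta(p)$ [19, 21] would give only $p^2/c^2$.

- It achieves the entire curve (1), with approximation $O(\sqrt{p/\epsilon})$ when $p\epsilon\le1$, and $4\ln(p\epsilon)/\ln(1/\lambda)+O(1/\epsilon)$ otherwise.

- The order of $\rho$ and the constant 4 are optimal in the list-of-points model of [4]. They are also optimal for a class of data-dependent trees that includes our scheme.

- It is explicit, and its costs are linear in $d$ for fixed $p$. It extends to $p=\infty$, where Indyk's approximation is one endpoint of the trade-off.

Several ideas come from earlier work. Overlapping filters appear in [10, 4], and their link to hypercontractivity and related inequalities in [13, 25, 4, 1]. The alternative between a dense ball and a useful coordinate, and the use of nested thresholds, go back to [15]. We choose tilts by a constructive form of Herbst's argument (see [20]). Our repeated reweighting of the data resembles stochastic localization [14], and we balance space against time in the manner of Blackwell approachability [11]. One of our hard distributions adapts the doubly exponential distribution of [2].

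### 1.1 Notations and problem definitions

Let $P\subset\mathbb R^d$ have $n$ points, and let $B(q,r)$ be the closed $l_p$ ball. In the $(R,c)$-NN problem, if $B(q,R)$ meets $P$, we must report a point of $P\cap B(q,cR)$ with probability at least $2/3$. The query is independent of our random choices. For upper bounds we scale so that $R=1$. Real arithmetic, $\exp$, $\ln$ and uniform sampling take unit time.

Throughout, $p\ge2$, $0<\epsilon<1$ and $\lambda=1-\epsilon$. Numbers $a,b\in(0,1)$ are *conjugate* if $(1-a)(1-b)=\lambda ab$. Each $b$ has exactly one conjugate $a$, and

$$a+b-1=\epsilon ab,\qquad \frac1b+\frac{\lambda}{1-b}=\frac1{ab}.$$

By Cauchy–Schwarz, $(\sqrt{\rho_q}+\sqrt{\lambda\rho_u})^2\le (b\rho_q+(1-b)\rho_u)/(ab)$. Hence (1) implies

$$a+b-1\le(1-b)\rho_u+b\rho_q \tag{2}$$

for all conjugate pairs. Conversely, if (1) fails, then (2) fails for some conjugate pair. To see this, increase $\rho_u,\rho_q$ slightly so that both are positive, and choose the $b$ that gives equality in Cauchy–Schwarz.

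## 2. LOCALITY-SENSITIVE FILTERS

In place of a hash value, a filter assigns multipliers to data points and to queries.

DEFINITION 1. *Let $K\ge2$. Consider a rule that maps each finitely supported distribution $\mu$ on $\mathbb R^d$ to a random triple $(i,f,g)$, where $i$ is a coordinate and $f,g:\mathbb R\to(0,K]$. The rule is $(c,a,b,K)$-sensitive if*

- *$\mathbb E_{z\sim\mu}f(z_i)=1$ for every outcome, and $\mathbb E\,g(q_i)=1$ for every $q$;*
- *whenever $\|x-q\|_p\le1$,*
$$\mathbb E\big[f(x_i)^a g(q_i)^b\big]\ge1+\frac{1/2-\mu(B(q,c))}{Kd}.$$

*We also require that $f,g$ take $O(1)$ words and $O(1)$ evaluation time, and that a triple can be sampled in time $O(Km\log 2m)$ when $\mu$ has $m$ atoms.*

One filter gains very little, so we multiply many of them. Given $S\subseteq P$ and $H>1$, let $T$ be the least integer with $(1+\frac1{2Kd})^T\ge2H$. Give each point of $S$ weight 1, and call it *active* while its weight is below $H$. A *run* repeats the following $T$ times, stopping early if no point is active.

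1. Let $\mu$ be the distribution on the active points proportional to their weights. With probability $1/d$, record a sample from $\mu$ as a *pivot*.
2. Independently draw $(i,f,g)$ for $\mu$. Multiply the weight of each active $x$ by $f(x_i)$, and record $(i,g)$.

The *bucket* of the run consists of the points that are no longer active. Let $\Pi_t(q)$ be the product of the values $g(q_i)$ over the first $t$ steps. The *score* of $q$ is $\Pi(q)=\max_{t\ge0}\Pi_t(q)$.

The data structure is a tree of constant depth in which each child holds a bucket of its parent. A query checks pivots and enters the children where its score is high. Appendix A gives the parameters and proves the following.

THEOREM 1. *Fix $\epsilon$, $\gamma>0$, and $\rho_u,\rho_q\ge0$ satisfying (1). These numbers determine a finite set of conjugate pairs with the following property. If each pair in the set has a $(c,a,b,K)$-sensitive rule, then $(1,c)$-NN can be solved with space and preprocessing time $O(dn^{1+\rho_u+\gamma})$ and expected query time $O(dn^{\rho_q+\gamma})+dK^{O(1)}$. The constants depend only on $\epsilon,\gamma,\rho_u,\rho_q$.*

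## 3. OUR FILTERING SCHEME

Fix a conjugate pair and put $s=(1-a)/b$. Then $\lambda<s<1$ and $a\lambda=(1-b)s$. In this section and in Appendix B, the constants in $O(\cdot)$ are absolute unless a subscript says otherwise.

### 3.1 Exponential tilts

Let $X$ be a real random variable with finite support. A *filter* is a pair $(f,g)$ of positive functions with $\mathbb Ef(X)=1$. A *mixture* is a finite measure $\Lambda$ on filters such that $\int(g(y)-1)\,d\Lambda=0$ for all $y$.

A function $\Phi(x,y)$ is *attainable at cost $K$* if there is a mixture, whose mass and filter values are all at most $K$, with

$$\int\big(f(x)^ag(y)^b-1\big)\,d\Lambda\ge\Phi(x,y)\quad\text{for all }x,y.$$

We call the left side the *gain*. Attainable functions can be added, multiplied by positive numbers and integrated over a parameter, by doing the same to their mixtures.

LEMMA 1. *Let $\mathbb E\psi(X)=0$, $|\psi|\le B$ with $B\ge1$, and $0<\zeta\le1/2$. Then $\psi(x)-\zeta|\psi(x)|$ is attainable at cost $O_a(B/\zeta)$.*

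**Proof:** Put mass $B/(a\zeta)$ on $(1+\zeta\psi/B,\,1)$, and use

$$(1+z)^a-1\ge a\ln(1+z)\ge a(z-z^2)\qquad(|z|\le1/2). \tag{3}$$
∎

The next lemma combines two tilts of the data with one tilt of the query. Given functions $\phi_1,\phi_2,\phi_3$ and a number $m_2$, define

$$m_1=\ln\mathbb Ee^{\phi_1(X)},\qquad m_3=\lambda^{-1}\ln\mathbb Ee^{\lambda\phi_3(X)},$$
$$u_1=\phi_1(x)-m_1,\qquad u_2=\phi_2(y)-m_2,\qquad u_3=\phi_3(x)-m_3,$$
$$F=e^{u_1},\qquad G=e^{su_2},\qquad F'=e^{\lambda u_3},\qquad \mathrm{Err}=|F-1|+|G-1|.$$

LEMMA 2. *If $F,G,F'\le B$ and $0<\zeta\le1/2$, then*
$$F\,(u_2-u_1)+G\,(u_3-u_2)-\zeta\,\mathrm{Err}$$
*is attainable at cost $O_{a,b}(B/\zeta)$.*

**Proof:** Put mass $w=1/(bs)$ on $(F,G)$ and mass $w'=1/((1-b)s)$ on $(F',G)$. We have
$$F^aG^b=Fe^{bs(u_2-u_1)},\qquad F'^aG^b=Ge^{(1-b)s(u_3-u_2)}.$$
Since $e^z\ge1+z$, the two filters together contribute at least
$$F(u_2-u_1)+G(u_3-u_2)+w(F-1)+w'(G-1).$$
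Lemma 1, with $\psi=w(1-F)$ and parameter $\zeta/w$, cancels the third term up to $\zeta|F-1|$.

Now let $\zeta'=\zeta/w'$ and put mass $(w+w')B/\zeta'$ on $(1,\,1+\zeta'(1-G)/B)$. This makes $\int(g-1)\,d\Lambda$ vanish. Since $b(w+w')=w'$, inequality (3) with exponent $b$ shows that it also cancels the fourth term up to $\zeta|G-1|$. ∎

We mostly take $\phi_1=\phi_2=\phi_3=\phi$, with values in some interval $[0,L]$. Let $0\le\Delta\le m_1-m_3$, set $m_2=m_1-\Delta/2$, and write $\ell=|\phi(x)-\phi(y)|$. The first two terms in Lemma 2 then sum to at least $(F+G)\Delta/2-\ell|F-G|$.

From $e^\phi\le e^{\epsilon L}e^{\lambda\phi}$ and $m_3\ge0$ we get $\Delta\le\epsilon L$. Hence
$$|\ln(F/G)|\le|u_1-u_2|+(1-s)|u_2|\le\ell+\tfrac32\epsilon L.$$
Since $|F-G|=(F+G)\tanh(|\ln(F/G)|/2)$, we attain

$$(F+G)\Big(\frac\Delta2-\ell\min\{1,\ \ell+\epsilon L\}\Big)-\zeta\,\mathrm{Err}. \tag{4}$$

The two branches of this minimum produce the two regimes of our bound.

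### 3.2 Filter family

We use the following parameters.

| | $D$ | $\sigma$ | $h$ |
|---|---|---|---|
| Case 1: $p\epsilon\le1$ | $400\sqrt{p/\epsilon}$ | $1/4$ | $2p$ |
| Case 2: $p\epsilon>1$ | $\dfrac{2\ln(p\epsilon)}{\ln(1/\lambda)}+\dfrac{400}{\epsilon}$ | $\dfrac1{\epsilon D}$ | $\dfrac{4p/D+10}{\epsilon}$ |

In Case 2, the bound $\ln(1/\lambda)\ge\epsilon$ gives $1/\sigma\le2\ln(p\epsilon)+400$. Therefore $D\le400p$ and $4\sigma\le h/p\le4004\sigma$. In both cases it follows that

$$h\ge4,\quad \sigma\le\tfrac14,\quad \sigma D\ge1,\quad 2p/D\le h,\quad 1/\sigma=O(h),\quad D=O(h/\epsilon), \tag{5}$$

and that $h=O_\epsilon(p/\ln p)$.

Suppose that $X\in[-1,1]$ and that some $\tau\in[0,1]$ satisfies

$$\Pr[X\ge\tau]\ge e^{-3h},\qquad\Pr[X\le-\tau]\ge e^{-3h},\qquad\Pr[|X|>\tau]\le2e^{-3h}. \tag{6}$$

We treat the bulk $[-\tau,\tau]$ by a linear tilt of suitable slope, and the tails by tilts that start at a random threshold. Appendix B constructs these tilts and proves the next two lemmas, in which $x,y\in[-1,1]$.

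LEMMA 3. *The function $\tau^p-e^{O(h)}D^p|x-y|^p$ is attainable at cost $O_{a,b}(e^{O(h)})$.*

LEMMA 4. *The function $\frac34\mathbb E|X|^p-\frac14|x|^p-e^{O(h)}(\tau^p+D^p|x-y|^p)$ is attainable at cost $O_{a,b}(e^{O(h)})$.*

THEOREM 2. *There is a number $c=c(p,\epsilon)$ with*

$$c=O\big(\sqrt{p/\epsilon}\big)\ \text{ if }p\epsilon\le1,\qquad c=\frac{4\ln(p\epsilon)}{\ln(1/\lambda)}+O(1/\epsilon)\ \text{ if }p\epsilon>1, \tag{7}$$

*such that every conjugate pair has a $(c,a,b,K)$-sensitive rule for all $K\ge K_0$, where $K_0=2^{O_{a,b}(p/\ln p)}$.*

**Proof:** To Lemma 4, add the multiple of Lemma 3 that cancels $\tau^p$. Then add Lemma 1 with $\psi=\frac12(|x|^p-\mathbb E|X|^p)$ and $\zeta=1/4$, and multiply by 8. For an absolute constant $C$, this attains

$$|x|^p+\mathbb E|X|^p-e^{Ch}D^p|x-y|^p \tag{8}$$

at a cost $K_0=O_{a,b}(e^{O(h)})$. Set $W=(2e^{Ch})^{1/p}D$ and $c=2W+1$. In Case 1, $W=O(D)$. In Case 2, $W=(1+O(\sigma))D=D+O(1/\epsilon)$. This gives (7).

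Now let $\mu$ be a distribution on $\mathbb R^d$. Let $t_i^+$ be the largest $t$ with $\mu(z_i\ge t)\ge e^{-3h}$, and let $t_i^-$ be the smallest $t$ with $\mu(z_i\le t)\ge e^{-3h}$. Let $o_i$ be their midpoint. For any vector $x$, let $\tilde x_i$ be $(x_i-o_i)/W$ clipped to $[-1,1]$. For $z\sim\mu$, the variable $\tilde z_i$ satisfies (6) with $\tau=\min\{1,(t_i^+-t_i^-)/(2W)\}$. Let $\Lambda_i$ be its mixture for (8).

The rule picks $i$ uniformly. It draws a filter from $\Lambda_i/K$, giving the remaining probability to the constant filter $(1,1)$, and composes it with $x_i\mapsto\tilde x_i$. The first condition of Definition 1 holds by construction. If $\|x-q\|_p\le1$, then (8) gives

$$\mathbb E[f(x_i)^ag(q_i)^b]\ge1+\frac1{Kd}\Big(\mathbb E_{z\sim\mu}\big[\|\tilde x\|_p^p+\|\tilde z\|_p^p\big]-\frac12\Big).$$

If $z\notin B(q,c)$, then $\|x-z\|_p>2W$. One of $x,z$ is then farther than $W$ from $o$, so $\|\tilde x\|_p^p+\|\tilde z\|_p^p\ge1$. This proves the second condition. The computational requirements are checked at the end of Appendix B. ∎

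## 4. ANALYSIS OF THE EXPONENT

Theorems 1 and 2 together give our main result.

THEOREM 3. *Fix $\epsilon\in(0,1)$, $\gamma>0$, and $\rho_u,\rho_q\ge0$ satisfying (1). For every $p\in[2,\infty)$ there is a data structure for $(R,c)$-NN in $l_p^d$, with $c$ as in (7), that has*

- *space and preprocessing time $O(dn^{1+\rho_u+\gamma})$;*
- *expected query time $O(dn^{\rho_q+\gamma})+d\,2^{O(p/\ln p)}$.*

*The constants in (7) are absolute. The others depend only on $\epsilon,\gamma,\rho_u,\rho_q$.*

### 4.1 The exponent in special cases

**Given approximation.** In both cases, (7) is at most $C_0\epsilon^{-1}\ln(1+\sqrt{p\epsilon})$ for an absolute $C_0\ge1$. For a target $c$, put $t=p/c$ and $\epsilon=C_0^2\ln(1+t)/c$. If $\epsilon\ge1$, use a linear scan. Otherwise, $\sqrt{p\epsilon}\le C_0t$ and $\ln(1+C_0t)\le C_0\ln(1+t)$, so the approximation is at most $c$. Taking $\rho_u=0$, $\rho_q=\epsilon$ and $\gamma\le\epsilon$ gives space $O(dn^{1+\gamma})$ and query exponent

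$$\rho=O\Big(\frac1c\ln\Big(1+\frac pc\Big)\Big).$$

At the other end of the curve one may take $\rho_q=0$ and $\rho_u=\epsilon/\lambda$.

**Equal exponents.** For $\rho_u=\rho_q=\rho\in(0,1)$, take $\sqrt\lambda=(1-\rho)/(1+\rho)$. When $p\rho\ge1$, the approximation is $\ln(p\rho)/\operatorname{artanh}\rho+O(1/\rho)$.

**Large $p$.** Let $p_0=\ln d\sqrt{\ln\ln d}$. For $p_0\le p\le\infty$, the $l_p$ and $l_{p_0}$ norms differ by a factor of at most $d^{1/p_0}=1+o(1)$. We therefore get approximation $(4+o(1))\ln\ln d/\ln(1/\lambda)$, and the additive term in the query time is $d^{1+o(1)}$. At $\rho_q=0$ we have $1/\lambda=1+\rho_u$, which recovers the approximation of [15].

## 5. OPTIMALITY OF OUR TECHNIQUE

We consider two models, with inputs from $V^d$ for a finite $V\subset\mathbb R$. In both, the answer must be a point that the query has read.

**Lists of points** [4]. Pairs of sets $(A_j,B_j)$ are chosen independently of $P$. A query $q$ reads $P\cap A_j$ whenever $q\in B_j$. Storing or reading this list costs $1+|P\cap A_j|$.

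**Filter trees.** A tree of width $J$ may depend arbitrarily on $P$. Each node has at most $J$ children and stores at most $J$ points. Each node $v$ also has a region $B_v$, taken from a fixed family of at most $2^J$ sets. The root's region is $V^d$, and regions are nested along paths. A query visits the nodes whose regions contain it. Space is the number of nodes, and time is the number visited.

Call $\rho_u,\rho_q\ge0$ *feasible* for $(p,c)$ if the following holds for all $V$, all constants $C,\gamma>0$, all large $n$ and all $R$. In dimension $d=\lceil C\ln n\rceil$, one of the two models solves $(R,c)$-NN with expected space at most $n^{1+\rho_u+\gamma}$ and expected time at most $n^{\rho_q+\gamma}$ on every query. For trees we take $J=\lceil n^\gamma\rceil$.

Our data structure is a filter tree of this kind. Its fan-out and its number of pivots per node are arbitrarily small powers of $n$. Each condition $\Pi_t(q)\ge H^r$ is a halfspace in the indicator encoding of $V^d$, and there are only $2^{O((d|V|)^2)}$ such sets. So every region has a description of polylogarithmic length.

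THEOREM 4. *Let $\rho_u,\rho_q$ be feasible for $(p,c)$, where $p\ge2$ and $c>1$.*

*(a) $\rho_u+\rho_q=\Omega\big(\min\{1,\frac1c\ln(1+\frac pc)\}\big)$, with an absolute constant.*

*(b) If $\epsilon,\rho_u,\rho_q$ are fixed and violate (1), then $c\ge(4-o(1))\ln p/\ln(1/\lambda)$ as $p\to\infty$.*

Let $a,b\in(0,1)$, not necessarily conjugate. Call a finitely supported real pair $(X,Y)$ *$(a,b)$-hard* for $(p,c)$ if

- $|X-Y|\le1$ always;
- $\mathbb E|X'-Y|^p>c^p$, where $X'$ is a copy of $X$ independent of $Y$;
- for all $f,g\ge0$,
$$\mathbb E[f(X)^ag(Y)^b]\le(\mathbb Ef(X))^a(\mathbb Eg(Y))^b. \tag{9}$$

The theorem follows from the next lemma and the hard pairs built in Appendix C.

LEMMA 5. *If an $(a,b)$-hard pair exists, then all feasible exponents satisfy (2).*

**Proof:** Let $\pi$ be the law of $d$ independent copies of the pair, with marginals $\mu$ and $\nu$. Applying (9) one coordinate at a time gives $\pi(A\times B)\le\mu(A)^a\nu(B)^b$.

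Draw $P$ from $\mu^n$ and choose $x^*\in P$ uniformly. Draw $q$ from $\pi$ conditioned on $x^*$, and set $R=d^{1/p}$. Then $\|x^*-q\|_p\le R$. For large $C$, Hoeffding's inequality shows that $x^*$ is the only valid answer with probability $1-o(1)$. Let $\mathcal S$ be the expected space, and let $\mathcal Q$ be the expected time on an independent query from $\nu$.

For lists, Hölder's inequality bounds the probability of reading $x^*$ by

$$\mathbb E\sum_j\mu(A_j)^a\nu(B_j)^b\le n^{-a}\,\mathbb E\sum_j(1+n\mu(A_j))\,\nu(B_j)^b\le n^{-a}\mathcal S^{1-b}\mathcal Q^b .$$

For trees, call $x$ *heavy* for $B$ if $\pi(B\mid x)>n^{1-a}\nu(B)^b$. Let $A$ be the set of such points. Then $\mu(A)n^{1-a}\nu(B)^b\le\mu(A)^a\nu(B)^b$, so $\mu(A)\le1/n$. Hence, except with probability $2^J/J!=o(1)$, every set in the fixed family has fewer than $J$ heavy data points.

Let $E_v$ consist of the data points that are not heavy for $B_v$ and are either stored at $v$ or heavy for the region of a child of $v$. Then $|E_v|\le2J^2$. No point is heavy for the root. So if $x^*$ is read at some node, the path to that node has a last node $v$ for which $x^*$ is not heavy. For this node, $x^*\in E_v$ and $q\in B_v$. The probability of reading $x^*$ is therefore at most

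$$o(1)+2J^2n^{-a}\,\mathbb E\sum_v\nu(B_v)^b\le o(1)+2J^2n^{-a}\mathcal S^{1-b}\mathcal Q^b .$$

In both models, letting $n\to\infty$ and then $\gamma\to0$ gives $(1-b)(1+\rho_u)+b\rho_q\ge a$, which is (2). ∎

## 6. CONCLUSIONS

Together with the known results for $p\le2$, our bounds give the order of the best hashing exponent under every $l_p$ norm. Some limitations remain.

- We do not improve on [4] for $p\le2$.
- Theorem 4 concerns the two stated models. It is not a cell-probe lower bound.
- The constants are large, and the scheme improves on a scan only when $c$ exceeds an absolute constant. We have not implemented it.
- Unlike in [12], the filters depend on the data, and the factor $d$ multiplies the whole space bound.

## APPENDIX

## A. FROM FILTERS TO A DATA STRUCTURE

We first analyze one run, and then prove Theorem 1.

LEMMA 6. *The bucket has at most $|S|/H$ points, and $\Pr[\Pi(q)\ge H^r]\le H^{-r}$ for all $q$ and $r\ge0$. Suppose that $x\in S$ and $\|x-q\|_p\le1$. Let $\mathcal E$ be the event that $x$ is in the bucket or some pivot is in $B(q,c)$. Then*
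$$\mathbb E[\Pi(q)^b\,1_{\mathcal E}]\ge H^{-a}/(4K).$$

**Proof:** Each step preserves the total weight, which gives the first claim. The process $\Pi_t(q)$ is a positive martingale starting at 1, so the maximal inequality gives the second.

Let $w_t(x)$ be the weight of $x$ after $t$ steps. Let $t^*$ be the first step at which $x$ becomes inactive or a pivot falls in $B(q,c)$. Let $Z_t=w_t(x)^a\Pi_t(q)^b$, doubled if such a pivot has been drawn. For $t<t^*$, write $\beta=\mu(B(q,c))$ for the current $\mu$. Conditioned on the past, the next step multiplies $Z_t$ in expectation by at least

$$\Big(1+\frac{1/2-\beta}{Kd}\Big)\Big(1+\frac\beta d\Big)\ge\Big(1-\frac{\beta}{2d}\Big)\Big(1+\frac\beta d\Big)+\frac1{2Kd}\ge1+\frac1{2Kd}.$$

By optional stopping and the choice of $T$,
$$1\le\mathbb E[Z_{t^*};\,t^*\le T]+\frac1{2H}\mathbb E[Z_T;\,t^*>T].$$
The last term is at most $\frac1{2H}H^a\,\mathbb E\,\Pi_T(q)^b\le\frac12$. On $\mathcal E=\{t^*\le T\}$ we have $Z_{t^*}\le2KH^a\Pi(q)^b$. ∎

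**Proof of Theorem 1:** We may assume $\rho_q\le1$. Put $r_0=1+\rho_u-\rho_q$, and fix a small $\eta\le1/3$ with $r_0\le3/\eta$. Let $M=\lceil81/\eta^6\rceil$ and $H=n^{1/M}$. A *label* is a multiple of $\eta$ in $[0,3/\eta]$. We may assume that $H^\eta\ge K$ and that $H$ exceeds a large constant. Otherwise $n\le K^{O(1)}$, and a scan suffices.

*Construction.* The root has the set $P$. Consider a node at depth $k<M$, reached along labels $r_1,\dots,r_k$. Let

$$z_k=\sum_{j\le k}(r_j-r_0),\qquad b=\frac{1-\eta}{1+e^{z_k/\sqrt M}},$$

and let $a$ be conjugate to $b$. Only finitely many pairs arise in this way. For each label $r$, the node makes $\lceil H^{a+br+3\eta}\rceil$ independent runs on its set, and their buckets become children with label $r$. The node stores the records and pivots of its runs. A node at depth $M$ has at most one point, which it stores.

At a visited node, the query checks all stored points and reports one in $B(q,c)$ if there is one. It enters a child with label $r$ if its score in that run is at least $H^r$.

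*Correctness.* Suppose that the set of a visited node contains $x$ with $\|x-q\|_p\le1$. By Lemma 6,

$$\tfrac14H^{-a-\eta}\le\sum_{r\in\{0,\eta,2\eta,\dots\}}H^{b(r+\eta)}\Pr[\mathcal E,\ \Pi(q)\ge H^r].$$

Since $b\le1-\eta$, the terms with $r>3/\eta$ sum to $O(H^{\eta-3})$, which is negligible. So some label $r$ has $\Pr[\mathcal E,\ \Pi(q)\ge H^r]=\Omega(H^{-a-br-2\eta})$. Except with probability $\exp(-\Omega(H^\eta))$, the query therefore finds a valid pivot or enters a child containing $x$. A union bound over the $M$ levels gives success probability at least $2/3$.

*Costs.* Let $\Psi(z)=-(1-\eta)\sqrt M\ln(1+e^{-z/\sqrt M})$. The pair $(a_j,b_j)$ used to create level $j$ has $b_j=\Psi'(z_{j-1})$. We also have
$$|\Psi''|\le\frac1{4\sqrt M},\qquad\Psi(0)\ge-\sqrt M,\qquad\Psi(z)\le(1-\eta)\min(z,0).$$
Since $|r_j-r_0|\le3/\eta$, Taylor's formula gives

$$\sum_{j\le k}b_j(r_j-r_0)\le\Psi(z_k)-\Psi(0)+\frac{9\sqrt M}{8\eta^2}\le(1-\eta)\min(z_k,0)+\eta M.$$

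By (2), $a_j+b_jr_j\le1+\rho_u+b_j(r_j-r_0)$. Using also $z_k\ge-Mr_0$, we obtain for every label sequence

$$\sum_{j\le k}(a_j+b_jr_j)\le k(1+\rho_u)+\eta M,\qquad\sum_{j\le k}(a_j+b_jr_j-r_j)\le k\rho_q+(1+r_0)\eta M.$$

There are $O(1)$ label sequences. By the first inequality, level $k$ has $O(H^{k(1+\rho_u)}n^{4\eta})$ nodes. A node is visited with probability at most $H^{-\sum r_j}$. By the second inequality, the expected number of visited nodes is $O(n^{\rho_q+(4+r_0)\eta})$.

Each node has $O(n^\eta)$ children. A run takes $O(T)$ words, where $T=O(Kd\ln H)=O(dn^\eta)$. Scoring it and checking its pivots take expected time $O(T)$, because it has at most $T/d$ pivots in expectation. Building a run at depth $k$ takes time $dn^{O(\eta)}\cdot n/H^k$. Summing over the levels and taking $\eta$ small in terms of $\gamma$ and $r_0$ proves the theorem. ∎

## B. ANALYSIS OF THE BULK AND THE TAILS

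**Proof of Lemma 3:** For $\tau=0$ the zero mixture works, so let $\tau>0$. Let $U(x)$ be $\pm x/\tau$ clipped to $[-1,1]$, with the sign chosen so that $\mathbb EU(X)\le0$. By (6), $\Pr[U(X)=1]\ge e^{-3h}$. Define

$$m(\theta)=\theta^{-1}\ln\mathbb Ee^{\theta U(X)},\qquad\theta_j=\frac{3h}\sigma\lambda^j,\qquad\omega_j=\min\{1,\ \theta_j(1/D+2\epsilon)\}.$$

We claim that $2\sum_{j\ge0}\omega_j\le(1-3\sigma)D$.

*Case 1.* Here $\theta_0=24p$ and $p\le\sqrt{p/\epsilon}$. So $\sum\omega_j\le24p/(\epsilon D)+48p\le49\sqrt{p/\epsilon}\le D/8$.

*Case 2.* Here $\theta_0=12p+30D\le12012p$ and $1/D\le\epsilon$, so $\omega_j\le\min\{1,e^{11}p\epsilon\lambda^j\}$. Thus $\sum\omega_j\le\ln(p\epsilon)/\ln(1/\lambda)+13/\epsilon$, while $(1-3\sigma)D=D-3/\epsilon$.

This proves the claim. Now $m(\theta_0)\ge1-\sigma$, and $m(\theta)\le\theta/2$ by Hoeffding's lemma. So the differences $m(\theta_j)-m(\theta_{j+1})$ with $\theta_j>\sigma$ sum to at least $1-2\sigma\ge(1+\sigma)(1-3\sigma)$. By the claim, one of these indices, with $\theta=\theta_j$ and $\omega=\omega_j$, satisfies

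$$m(\theta)-m(\lambda\theta)\ge2(1+\sigma)\omega/D.$$

We may therefore apply (4) with $\phi=\theta(U+1)$, $L=2\theta$ and $\Delta=2(1+\sigma)\theta\omega/D$. We have $F,F'\le e^{3h}$. Also $\Delta/2\le6h/(\sigma D)\le6h$, so $G\le e^{9h}$.

Let $v=|U(x)-U(y)|\le|x-y|/\tau$. Then $\ell=\theta v$, and

$$\frac\Delta2-\ell\min\{1,\ell+\epsilon L\}\ge\frac{\theta\omega}D\big(1+\sigma-\max\{1,Dv\}^2\big)\ge\frac{\theta\omega}D\big(\sigma-(Dv)^p\big).$$

Put $\kappa=\sigma\theta\omega/D$ and $\zeta=\min\{1/2,\kappa/16\}$. We have attained
$$\kappa(F+G)-\tfrac\kappa{16}(F+G+2)-2\kappa\sigma^{-1}e^{9h}(Dv)^p.$$
Lemma 1, with $\psi=\frac\kappa2(1-F)$ and parameter $1/4$, adds at least $\frac\kappa2(1-F)-\frac\kappa8(1+F)$. The sum is at least $\kappa/4-2\kappa\sigma^{-1}e^{9h}(Dv)^p$.

Multiplying by $4\tau^p/\kappa$ attains $\tau^p-8\sigma^{-1}e^{9h}D^p|x-y|^p$. Since $1/\kappa\le D^2/\sigma^3$, the stated bounds follow from (5). ∎

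**Proof of Lemma 4:** The filters will depend only on absolute values, so assume $X,x,y\ge0$. Write $\beta(t)=\Pr[X>t]$ and $v=|x-y|$. We build a mixture for each $t\in(\tau,1)$ and integrate with respect to $d(t^p)$. For $r\ge1$,

$$r^{-p}\,\mathbb EX^p-\tau^p\le\int_\tau^1\beta(rt)\,d(t^p)\le\mathbb EX^p. \tag{10}$$

In both cases below, the tilts take values in $[0,h]$ and vanish on $[0,t]$, and $0\le m_1,m_2,m_3\le e^h\beta(t)\le2e^{-2h}$. Consequently $F\ge1/2$, all of $F,G,F'$ are at most $e^h$, and
$$\mathrm{Err}\le e^h\big(1_{x>t}+1_{y>t}+2\beta(t)\big).$$
Either $y\le Dv$ or $x\ge(1-1/D)y$, so $y^p\le e^hx^p+D^pv^p$ by (5). With $\zeta=\epsilon e^{-2h}/100$ we get

$$\int\zeta\,\mathrm{Err}\ d(t^p)\le\frac\epsilon{50}\big(x^p+\mathbb EX^p+D^pv^p\big).$$

We will divide the mixture by a number $N\ge\epsilon/6$, after which this error is at most $\frac18(x^p+\mathbb EX^p+D^pv^p)$. It remains to show that the other terms, integrated and divided by $N$, are at least

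$$\tfrac78\mathbb EX^p-\tfrac18x^p-e^{O(h)}(\tau^p+D^pv^p). \tag{11}$$

*Case 1.* Let $\phi_t(x)$ be $h\ln(x/t)$ clipped to $[0,h]$. Let $F_\theta=e^{\theta\phi_t(X)}/\mathbb Ee^{\theta\phi_t(X)}$. Differentiating $\theta^{-1}\ln\mathbb Ee^{\theta\phi_t(X)}$ gives

$$m_1-m_3=\int_\lambda^1\theta^{-2}\,\mathbb E[F_\theta\ln F_\theta-F_\theta+1]\,d\theta.$$

The expression in brackets is nonnegative. When $X>et$ we have $F_\theta\ge e^{h-2}/1.001$, because $\epsilon h\le2$ and $h\ge4$. The expression is then at least $he^h/40$. So we may use (4) with $L=h$ and $\Delta=\epsilon he^h\beta(et)/40$.

Put $N=\epsilon he^p/160$. Since $(F+G)\Delta/2\ge\Delta/4$, inequality (10) shows that the positive term of (4) integrates to at least $N(\mathbb EX^p-e^p\tau^p)$.

For the negative term we may assume $z=\max(x,y)>0$. Let $u=v/z$. The term vanishes for $t\ge z$. For $t<z$ we have $\ell\le2hu$ and $F+G\le2e^{\phi_t(z)}$. Since $h=2p$, direct integration gives $\int_0^ze^{\phi_t(z)}d(t^p)\le2e^pz^p$. After division by $N$, the loss is therefore at most

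$$2560\,z^p\,(2pu^2/\epsilon+pu)\le7z^p\big(Du+(Du)^2\big),$$

where we used $D\ge400p$. If $Du\le1/200$, then $z^p\le2x^p$ and the loss is at most $x^p/8$. Otherwise it is at most $7z^p(200Du)^p=e^{O(h)}D^pv^p$. This proves (11).

*Case 2.* Let $r=1+1/D$. Apply Lemma 2 with $m_2=m_3$ and

$$\phi_1(x)=h1_{x>r^2t},\qquad\phi_2(y)=h1_{y>rt},\qquad\phi_3(x)=h1_{x>t}.$$

Its main terms equal
$$F(\phi_2(y)-\phi_1(x))+G(\phi_3(x)-\phi_2(y))+Fm_1-Fm_3.$$
The first two summands are nonnegative unless $t<Dv$, and their sum is always at least $-he^h$. Also $Fm_1\ge\frac14e^h\beta(r^2t)$.

The function $(e^{\theta h}-1)/\theta$ increases with $\theta$. Comparing $\theta=\lambda$ with $\theta=1-\epsilon/2$ gives $m_3\le2e^{h-\epsilon h/2}\beta(t)$. Finally, $Fm_3\le m_3+1_{x>t}$, since $e^hm_3\le1$. So the main terms are at least

$$\tfrac14e^h\beta(r^2t)-2e^{h-\epsilon h/2}\beta(t)-1_{x>t}-he^h1_{t<Dv}.$$

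Integrate using (10), and divide by $N=\frac14e^{h-2p/D}$. Since $\epsilon h/2=2p/D+5$, the result is at least

$$(1-8e^{-5})\mathbb EX^p-4e^{-10}x^p-e^{2p/D}(\tau^p+4hD^pv^p),$$

which proves (11). In both cases the cost bound follows from Lemma 2. ∎

**Computation.** The rule of Theorem 2 needs only the chosen coordinate. Sorting finds its quantiles. Finding the slope $\theta$ takes $O_\epsilon(h)$ sums over the support. The mass of a tail mixture does not depend on $t$, so we sample from it by drawing $t^p$ uniformly from $(\tau^p,1)$ and computing $O(1)$ further sums. Each resulting function is given by a fixed formula with $O(1)$ real parameters. This meets the requirements of Definition 1.

## C. HARD DISTRIBUTIONS

We give two constructions and then prove Theorem 4. For random variables, $\|\cdot\|_p$ denotes the $L_p$ norm.

LEMMA 7. *There is an $(a,a)$-hard pair for $(p,c)$ with $2a-1=\Omega(\min\{1/c,\ p/c^2\})$.*

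**Proof:** Let $\xi$ be uniform in $\{-1,1\}^N$, and obtain $\xi'$ by resampling one random coordinate. Put $X=\frac12\sum\xi_j$ and $Y=\frac12\sum\xi'_j$, so that $|X-Y|\le1$.

The Bonami–Beckner inequality [23] states that $\sum_S\theta^{|S|}\hat u(S)^2\le\|u\|_{1+\theta}^2$ for $0\le\theta\le1$. Since $0\le1-|S|/N\le(1-1/N)^{|S|}$, Cauchy–Schwarz gives

$$\mathbb E[u(\xi)v(\xi')]=\sum_S\Big(1-\frac{|S|}N\Big)\hat u(S)\hat v(S)\le\|u\|_{2-1/N}\|v\|_{2-1/N}.$$

This implies (9) with $a=b=N/(2N-1)$, so $2a-1=1/(2N-1)$.

The variable $2(X'-Y)$ is a sum of $2N$ independent signs. Split them into $k=\min\{\lfloor p\rfloor,N\}$ blocks of size at least $N/k$. By symmetry and the Paley–Zygmund inequality, each block sums to at least $\frac12\sqrt{N/k}$ with probability at least $3/32$. Hence $\|X'-Y\|_p\ge\frac3{128}\sqrt{Nk}$, which exceeds $c$ for some $N=O(\max\{c,c^2/p\})$. ∎

The second pair lives on a path. Let $a+b>1$, and let $0<\delta\le1/10$ satisfy $\max(a,b)<(1-\delta)^2$. For $-k\le j\le k$, edge $j$ joins the integers $j$ and $j+1$. Pick edge $j$ with probability $w_j$. Let $X$ be its even endpoint and $Y$ its odd endpoint.

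To define $w_j$, give even vertices the coefficient $a$ and odd vertices the coefficient $b$. For $j\ne0$, let $\mathrm{in}_j$ be the coefficient of the endpoint nearer to edge 0, and let $\mathrm{out}_j$ be the other coefficient. Define $\omega_j$ by

$$\frac{\mathrm{out}_j}{1-\delta}+\frac{\mathrm{in}_j}{1+\omega_j}=1-\delta. \tag{12}$$

Since $a+b>1$, we have $\omega_j\ge\delta$. Let $j^-$ be the edge adjacent to $j$ on the side of edge 0. Set

$$w_{\pm1}=w,\qquad w_j=\frac\delta{2\omega_j}\,w_{j^-}^{\,1+\omega_j+\delta}\quad(|j|\ge2),$$

and give the remaining probability, which is at least $1-4w$, to edge 0.

LEMMA 8. *This pair satisfies (9) if $w$ is small enough. The threshold for $w$ depends only on an upper bound for $(a+b-1)/\delta$ and the ratios $\omega_j/\delta$.*

**Proof:** Let $I(x,y)=x\ln(x/y)-x+y=\sup_\xi\,[\xi x-y(e^\xi-1)]$. We first show that if $x+x'\le1$, $y\le1$ and $y'\le(\delta/\omega)y^{1+\omega+\delta}$, then

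$$I(x+x',y+y')\le\frac{I(x,y)}{1-\delta}+\frac{I(x',y')}{1+\omega}. \tag{13}$$

By continuity we may assume $x+x'>0$. Take $\xi=\ln\frac{x+x'}{y+y'}\le\ln\frac1y$ and $Q(t)=(e^{t\xi}-1)/t$. The left side of (13) equals $\xi(x+x')-(y+y')Q(1)$, and $I(x,y)/t\ge\xi x-yQ(t)$ for all $t>0$. So it suffices to show
$$y'\big(Q(1+\omega)-Q(1)\big)\le y\big(Q(1)-Q(1-\delta)\big).$$
The derivative $Q'(t)=\int_0^\xi ue^{tu}du$ is nonnegative. As $t$ increases within $[1-\delta,1+\omega]$, it grows by a factor of at most $e^{(\omega+\delta)\max(\xi,0)}\le y^{-\omega-\delta}$. The mean value theorem now gives (13).

Let $(\nu_j)$ be any distribution on the edges, and write $I_j=I(\nu_j,w_j)$. Its relative entropy with respect to $(w_j)$ is $\sum I_j$. Let $D_X$ and $D_Y$ be the relative entropies of its two marginals. Apply (13) at each interior vertex; for small $w$ its hypothesis also holds at the endpoints of edge 0. Each end vertex contributes $I_{\pm k}\le I_{\pm k}/(1-\delta)$. By (12),

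$$aD_X+bD_Y\le(1-\delta)\sum_{j\ne0}I_j+\frac{a+b}{1-\delta}I_0 .$$

We have $I_0\le(\nu_0-w_0)^2/w_0$. The ratio $I(x,y)/(x-y)^2$ decreases in $x$, so the log-sum inequality gives

$$\sum_{j\ne0}I_j\ge I(1-\nu_0,1-w_0)\ge(\nu_0-w_0)^2\Big(\ln\frac1{4w}-1\Big).$$

For small $w$ it follows that $\big(\frac{a+b}{1-\delta}-1\big)I_0\le\delta\sum_{j\ne0}I_j$, and hence $aD_X+bD_Y\le\sum I_j$. For positive $f,g$, the variational formula for relative entropy yields

$$\ln\mathbb E[f^ag^b]=\sup_\nu\Big(a\,\mathbb E_\nu\ln f+b\,\mathbb E_\nu\ln g-\sum I_j\Big)\le a\ln\mathbb Ef+b\ln\mathbb Eg.$$

Nonnegative $f,g$ follow by continuity. ∎

**Proof of Theorem 4:** The path pair has $|X-Y|=1$ and
$$\|X'-Y\|_p\ge(2k-1)(w_kw_{-k})^{1/p}.$$
Let $A\ge1$ bound $\ln(1/w)$ and all $\ln(2\omega_j/\delta)$. The recursion for $w_j$ gives

$$\ln(1/w_{\pm k})\le Ak\prod_{j=2}^k(1+\omega_{\pm j}+\delta). \tag{14}$$

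*(a)* Take $a=b=(1+\delta)/2$. Then $\omega_j\le10\delta$, so $A$ is an absolute constant and (14) is at most $Ake^{11\delta k}$. If $p/c\le(6A)^2$, the claim follows from Lemmas 5 and 7. Otherwise choose

$$k=\lceil5c\rceil,\qquad\delta=\min\Big\{\frac1{10},\ \frac{\ln(p/(Ak))}{11k}\Big\}.$$

Then $w_{\pm k}\ge e^{-p}$, so $\|X'-Y\|_p\ge9c/e^2>c$. Lemma 5 gives $\rho_u+\rho_q\ge\delta$. This has the required order, because $p/(Ak)\ge\sqrt{p/c}$.

*(b)* By Section 1.1, some conjugate pair $(a,b)$ violates (2). As $\delta\to0$, the product of two consecutive factors in (14) tends to $\frac a{1-b}\cdot\frac b{1-a}=1/\lambda$. So for any $\lambda'<\lambda$ we can fix $\delta$ and $w$ such that $\ln(1/w_{\pm k})=O(\lambda'^{-k/2})$.

Choose $k=\lfloor2\ln(p/\ln p)/\ln(1/\lambda')\rfloor$. Then $(w_kw_{-k})^{1/p}\to1$, and
$$\|X'-Y\|_p\ge(4-o(1))\frac{\ln p}{\ln(1/\lambda')}.$$
By Lemma 5 this pair cannot be hard for $(p,c)$, so $c\ge\|X'-Y\|_p$. Letting $\lambda'\to\lambda$ completes the proof. ∎
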